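\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}

\title{Exact Linear Quadratic Output Feedback Control\\ from Randomly Lost and Corrupted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies the output feedback linear quadratic regulator for an unknown plant when a constant fraction of the recorded outputs is lost or replaced by arbitrary values. The fault locations are random and independent of the inputs, and the false values may be chosen by an omniscient adversary. Fault-free windows, from which substitute states are built, are then exponentially rare in the plant order.
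We prove that one semidefinite program per channel restores the data exactly, with high probability, under three conditions: intact samples are noise-free, they are more likely than corrupted ones, and the inputs satisfy a rank condition with logarithmic redundancy. For a minimal plant with an observable cost and a persistently exciting input, value iteration on the restored data converges to the exact optimal controller.
The sample size is polynomial in the dimensions, the inverse of the majority margin, and the largest absolute log-modulus of a nonzero pole. No stability, pole separation, incoherence or Gramian bound is needed. The key step is a Gaussian weighting of the Hankel matrix. Additional dense noise is amplified, in a weighted $\ell_1$ norm, by a factor independent of the plant. The majority condition and the logarithmic redundancy are both shown to be necessary.
\end{abstract}

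\section{Introduction}\label{s1}

The linear quadratic regulator (LQR) can be designed without system matrices and without state measurements. A window of past inputs and outputs serves as a substitute state, and policy or value iteration is run on recorded data \cite{Lewis,Rizvi}. Xie, Ni, Yang and Xu \cite{Xie} showed that, after a projection of the substitute state, this works for every minimal multi-output plant under one rank condition on the input.

Such guarantees need windows of consecutive, accurate samples. If each sample is lost independently with probability $0.1$, a window of length $n+1$ is complete with probability $0.9^{n+1}$. Outliers are worse, because the learner is not told which windows contain them. The work in \cite{Xie} suggests pooling short trajectories to cope with data loss. Its robustness analysis covers small noise, and stronger compensation is left open.

The appeal of Willems' Fundamental Lemma is that it asks only for a rank condition on the input, however badly conditioned the plant may be. This paper shows that a guarantee of the same kind survives a constant rate of randomly located losses and outliers, with polynomially many samples and a convex decoder.

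\subsection{Related Works}

\textbf{(i) Exact Methods for Incomplete Data.}
The Fundamental Lemma \cite{Willems} extends to several trajectories \cite{vanWaarde}, which handles missing samples when enough complete windows remain. The methods in \cite{Markovsky,Alsalti} use more general complete submatrices of the Hankel matrix. For a recurrent sequence of order $r$, the algebraic decoder of \cite{Comer} corrects $E$ arbitrarily placed outliers from $2r(2E+1)$ samples, a fraction of order $1/r$.

\textbf{(ii) Convex Recovery.}
Nuclear-norm identification with missing data or outliers was proposed in \cite{Liu,Sadigh} as a heuristic. The closest theorem is due to Chen and Chi \cite{ChenChi}. Following robust principal component analysis \cite{Candes}, they recover sums of exponentials from randomly observed and corrupted samples under an incoherence condition on the modes. Atomic-norm demixing \cite{FG} assumes separated frequencies. Separation-free results are known for dense Gaussian measurements \cite{Cai}, for certain sampling regimes without outliers \cite{Yi}, and for denoising a complete record \cite{Ostrovskii}. Exponential rescaling of a Hankel matrix is used for forecasting in \cite{Gillard}.

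\textbf{(iii) Learning under Attacks.}
Random fault locations with adversarial values are considered in \cite{CKMY} for filtering with a known model. Robust estimators of system matrices and Markov parameters are analyzed under various attack models in \cite{Kim1,Kim2,Tyagi}.

\subsection{Comparisons and Contributions}

Let $\alpha$ and $\beta$ be the probabilities that a sample is intact and corrupted, respectively.

\begin{itemize}
\item[(i)] A fundamental lemma for faulty data is proved (Theorem \ref{main}). Suppose that $\alpha>\beta$, that the recorded segments have polynomial length, and that their inputs contain logarithmically many disjoint spanning sets. Then, with high probability, a convex program recovers all outputs exactly from noise-free intact samples. One event covers all plants of the given order whose nonzero poles lie in a given annulus, all initial states and all false values.

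To our knowledge, this is the first exact convex recovery guarantee at constant loss and corruption rates that needs neither separation nor incoherence. Unlike \cite{ChenChi,FG}, it allows arbitrarily close, repeated and unstable poles, as well as forced responses. For well-separated modes, those works need far fewer samples.

\item[(ii)] Under the usual controllability, observability and excitation assumptions, the exact optimal output feedback controller is learned from such data (Theorem \ref{control}). With sinusoidal probing, one segment suffices and the input record may be faulty too. If the order is known, small dense noise causes a quadratic loss of cost, whatever the size of the outliers (Theorem \ref{robust}).

By contrast, any method that needs a complete $n\times n$ Hankel submatrix requires superpolynomially many samples (Lemma \ref{sub}).

\item[(iii)] The conditions on the faults and the redundancy are sharp (Section \ref{s6}). Learning is impossible when $\alpha\le\beta$. For independent faults, the required number of spanning sets is optimal up to a constant factor in the parameter range of Example \ref{ex2}.
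\end{itemize}

Section \ref{s2} states the problem and the cited tools. Section \ref{s3} proves the recovery theorem, and Section \ref{s4} derives the learning algorithm. Section \ref{s5} treats dense noise and discusses limitations. Section \ref{s6} gives the lower bounds, and Section \ref{s7} concludes.

\textbf{Notations.}
The Euclidean or spectral norm is $\Vert\cdot\Vert$, the nuclear norm is $\Vert\cdot\Vert_*$, and $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$. The pseudo-inverse of $X$ is $X^\dagger$. The vector $u_{[i,j]}$ stacks $u_i,\dots,u_j$. Logarithms are natural, and $\tilde O$ hides logarithmic factors. A sequence $f$ is \emph{annihilated} by a polynomial $\chi(s)=\sum_l\chi_ls^l$ if $\sum_l\chi_lf_{t+l}=0$ for all $t$.

\section{Problem Formulation and Preliminaries}\label{s2}

\subsection{Problem Formulation}

Consider an unknown system of order at most $n$,
\begin{equation}\label{sys}
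x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad u_t\in\R^m,\quad y_t\in\R^p,
\end{equation}
with cost $\sum_{t\ge0}(y_t^\top Qy_t+u_t^\top Ru_t)$, where $Q\succeq0$ and $R\succ0$.

\begin{assumption}[Controllability and Observability]\label{a1}
The pair $(A,B)$ is controllable and the pair $(A,Q^{1/2}C)$ is observable.
\end{assumption}

Under this assumption, the Riccati recursion started at zero converges to the stabilizing solution $P_x^*$, and its gains converge to the optimal state feedback gain $K_x^*$ \cite{LR}. Fix $\rho\ge1$ such that every \emph{nonzero} eigenvalue of $A$ lies in
$$\mathbb A_\rho:=\{\lambda\in\mathbb C:\rho^{-1}\le|\lambda|\le\rho\}.$$
Every plant has such a $\rho$, and only $\log\rho$ will enter the sample size.

The data consist of $J$ trajectory segments $(u^j,y^j)$ with arbitrary unknown initial states. They may be separate experiments or consecutive pieces of one trajectory. Each segment has local time $-2q-r,\dots,2q$, where $r=n$ unless stated otherwise. Its outputs are recorded on
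$$\I:=\{-2q,\dots,2q\},\qquad L:=|\I|=4q+1 .$$
Each recorded scalar channel is subject to the following faults.

\begin{assumption}[Faults]\label{a2}
Sample $(t,j)$ carries a random mark $\nu_t^j$.
\begin{itemize}
\item With probability $\alpha$, $\nu^j_t=1$ and the learner receives $\tilde y^j_t=y^j_t+d^j_t$.
\item With probability $\beta<\alpha$, $\nu^j_t=-1$ and the learner receives an arbitrary number $\tilde y^j_t$.
\item Otherwise $\nu^j_t=0$ and the sample is lost.
\end{itemize}
The marks are independent of the inputs. The marks of one channel can be partitioned into $b$ fixed classes, each consisting of mutually independent variables.
\end{assumption}

The learner sees which samples are lost, but not which are corrupted. The dense noise $d$ is arbitrary, and we set $d^j_t=0$ when $\nu^j_t\ne1$. Both $d$ and the false values may depend on the plant, the inputs and all marks. Independent faults correspond to $b=1$, and $b>1$ allows bursts with a finite range of dependence. Different channels may be arbitrarily dependent. Write
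$$\delta:=\alpha-\beta,\qquad \kappa:=\alpha+\beta,\qquad D:=b^2\kappa/\delta^2 .$$
Since $\delta\le\kappa\le1$, we have $D\ge\kappa D\ge1$.

\begin{problem}
Let $\xi_t:=[u_{[t-n,t-1]}^\top,y_{[t-n,t-1]}^\top]^\top$. From the faulty record, find a gain $K$ such that $K\xi_t=K_x^*x_t$ along every trajectory of (\ref{sys}).
\end{problem}

\subsection{Willems' Fundamental Lemma and Probabilistic Tools}

Input segments are \emph{collectively persistently exciting} (PE) of order $N$ if their windows of length $N$ together span $\R^{mN}$.

\begin{lemma}[\cite{Willems,vanWaarde}]\label{willems}
Suppose that $(A,B)$ is controllable and the inputs are collectively PE of order $n+N$. Then the pairs $(x^j_t,u^j_{[t,t+N-1]})$, taken over all windows of length $N$, span the product of the state space and $\R^{mN}$.
\end{lemma}

\begin{lemma}\label{tools}
Let $\mathcal S$ be a bounded set of real vectors, let $\Phi:\R_+\to\R_+$ be convex and increasing, and let $\varepsilon_i$ be independent uniform signs.
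\begin{itemize}
\item[\textup{(a)}] \textup{(Symmetrization \cite[Chapter 6]{LT}.)} If the $\nu_i$ are bounded, independent, and independent of the signs, then
$$\E\,\Phi\Big(\sup_{a\in\mathcal S}\Big|\sum_i(\nu_i-\E\nu_i)a_i\Big|\Big)\le\E\,\Phi\Big(2\sup_{a\in\mathcal S}\Big|\sum_i\varepsilon_i\nu_ia_i\Big|\Big).$$
\item[\textup{(b)}] \textup{(Contraction \cite[Theorem 4.12]{LT}.)} If the $\varphi_i$ are $1$-Lipschitz and vanish at $0$, then
$$\E\,\Phi\Big(\tfrac12\sup_{a\in\mathcal S}\Big|\sum_i\varepsilon_i\varphi_i(a_i)\Big|\Big)\le\E\,\Phi\Big(\sup_{a\in\mathcal S}\Big|\sum_i\varepsilon_ia_i\Big|\Big).$$
\item[\textup{(c)}] \textup{(\cite[Lemma 3.4]{Tropp}.)} Independent bounded symmetric random matrices $Y_i$ satisfy
$$\E\,\mathrm{tr}\exp\Big(\sum_iY_i\Big)\le\mathrm{tr}\exp\Big(\sum_i\log\E\,\e^{Y_i}\Big).$$
\end{itemize}
\end{lemma}

\section{A Fundamental Lemma for Faulty Data}\label{s3}

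This section treats one scalar channel and does not use Assumption \ref{a1}. Let $z^1,\dots,z^J$ be fixed, known vectors.

\begin{definition}[Admissible Record]\label{adm}
A family $y=(y^1,\dots,y^J)$ with $y^j\in\R^\I$ is $(r,\rho)$-admissible if
$$y^j=\mathcal Tz^j+f^j|_\I$$
for a linear map $\mathcal T$ and real sequences $f^j$ on $\mathbb Z$. The $f^j$ must be annihilated by a common real monic polynomial $\chi$ of degree at most $r$ with all roots in $\mathbb A_\rho$.
\end{definition}

Let $z^j=u^j_{[-2q-n,2q]}$. Then every output channel of (\ref{sys}) is $(n,\rho)$-admissible. Indeed, the forced response is linear in $z^j$, and the free response is $CA^{t+2q+n}x^j_{-2q-n}$. If $\chi$ collects the nonzero eigenvalues of $A$ with multiplicity, then $\chi(A)A^n=0$. So the free response satisfies this recurrence on $\I$, and it extends to $\mathbb Z$ because $\chi(0)\ne0$.

Fix $r\ge1$ and a failure probability $\eta\in(0,1)$. Throughout the section, the number $\Lambda$ and the integers $\sigma,q,k$ satisfy
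\begin{equation}\label{par}
\Lambda\ge\log\frac{4JL}{\eta},\quad
\sigma\ge10^5r^2D\Lambda,\quad
q\ge2\sigma^2\log\rho+4\sigma\sqrt{r\log\sigma},\quad
k\ge2048D\Lambda,
\end{equation}
and the penalty $\mu$ satisfies
\begin{equation}\label{mu}
\mu_0:=14b\sqrt{\kappa\sigma\Lambda}\ \le\ \mu\ \le\ \frac{\delta\sigma}{20r}.
\end{equation}
This interval is nonempty because $280^2<10^5$.

\subsection{Redundant Excitation}

An input direction that is applied only once may have its response destroyed by a single fault. The following rank condition excludes this.

\begin{definition}[$k$-Fold Spanning]
The family $z^1,\dots,z^J$ is $k$-fold spanning if it has $k$ disjoint subfamilies, each with the same span as the whole family.
\end{definition}

One input segment repeated $k$ times qualifies. So do $J\ge k\dim z^j$ segments in general position. The zero family qualifies for every $J$, with empty subfamilies.

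The next lemma turns this rank condition into a quantitative one. It is a version of the rescaling of Barthe and Forster \cite{Barthe,Forster}, obtained by iterative reweighting as in \cite{Cohen}.

\begin{lemma}\label{scale}
If the $z^j$ are $k$-fold spanning, then a finite procedure finds $c_1,\dots,c_J>0$ such that the orthogonal projector $\Pi\in\R^{J\times J}$ onto the row space of $[c_1z^1,\dots,c_Jz^J]$ satisfies $\Pi_{jj}\le2/k$ for all $j$.
\end{lemma}

\begin{proof}
If all $z^j$ vanish, then $\Pi=0$. Otherwise, use coordinates on their span and choose disjoint index sets $\mathcal B_1,\dots,\mathcal B_k$ of bases, with basis matrices $Z_1,\dots,Z_k$. Put $s_j=c_j^2$, $\Sigma=\sum_js_jz^j(z^j)^\top$, and
$$\phi(s):=\log\det\Sigma-\frac1k\sum_{l=1}^k\sum_{j\in\mathcal B_l}\log s_j .$$
For every $l$ we have $\det\Sigma\ge(\det Z_l)^2\prod_{j\in\mathcal B_l}s_j$. Averaging the logarithms over $l$ shows that $\phi$ is bounded below.

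Start from $s_j=1$. While some $\Pi_{jj}=s_j(z^j)^\top\Sigma^{-1}z^j$ exceeds $2/k$, halve that $s_j$. This multiplies $\det\Sigma$ by $1-\Pi_{jj}/2\le\e^{-1/k}$ and raises the remaining part of $\phi$ by at most $(\log2)/k$. Each step therefore lowers $\phi$ by at least $(1-\log2)/k$, so the procedure stops.
\end{proof}

Multiplying segment $j$ by $c_j$ preserves admissibility and leaves the marks unchanged. \emph{For the rest of this section, $z^j$, $y^j$, $\tilde y^j$ and $d^j$ denote the rescaled quantities.}

\subsection{Gaussian-Weighted Hankel Matrices}

The ordinary Hankel nuclear norm fails at the corners of the matrix. For $y_t=2^{-t}$, $t\ge0$, a square Hankel matrix equals $vv^\top$ with $a:=v_0^2/\Vert v\Vert^2\ge3/4$. Lowering $y_0$ by $\epsilon$ changes the nuclear norm by $-(2a-1)\epsilon+O(\epsilon^2)$. So if $y_0$ is lost, the true record is not a minimizer, however long it is. A Gaussian weight moves every mode away from both corners at once.

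Let $\gamma_i:=\exp(-i^2/\sigma^2)$ for $|i|\le q$. For $h\in\R^\I$, define
$$\M(h):=\big(\gamma_i\gamma_{i'}h_{i+i'}\big)_{|i|,|i'|\le q},\qquad
\omega_t:=\sum_{\substack{i+i'=t\\|i-i'|\le\sigma}}\gamma_i\gamma_{i'},\qquad
|h|_\omega:=\sum_{t\in\I}\omega_t|h_t| .$$
For a family $h=(h^j)$, set $|h|_\omega:=\sum_j|h^j|_\omega$ and
\begin{equation}\label{N}
\N(h):=\min_\Gamma\sum_{j=1}^J\Vert\M(h^j)-\Gamma(z^j)\Vert_* .
\end{equation}
Here $\Gamma$ ranges over all linear maps into the $(2q+1)\times(2q+1)$ matrices. Thus $\N$ is a seminorm that vanishes on forced responses.

\begin{lemma}\label{gauss}
Let $\chi$ be as in Definition \ref{adm}, and let $W$ be the orthogonal projector onto
$$\mathcal U:=\{(\gamma_if_i)_{|i|\le q}:\ f\text{ is annihilated by }\chi\}.$$
Then all $\omega_t$ are positive, and the following assertions hold with $\theta:=\sqrt\e\,r/\sigma$.
\begin{itemize}
\item[\textup{(a)}] $\M(f)=W\M(f)W$ whenever $f$ is annihilated by $\chi$.
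\item[\textup{(b)}] $\Vert W\M(h)\Vert_*\le\theta|h|_\omega$ for every $h\in\R^\I$.
\end{itemize}
\end{lemma}

\begin{proof}
Shifts of $f$ are annihilated by $\chi$, so every column of $\M(f)$ lies in $\mathcal U$. Since $\M(f)$ is symmetric, (a) follows. For (b), note that $\mathrm{rank}\,W\le r$.

\emph{Step 1: growth of a solution.}
Let $\lambda_1,\dots,\lambda_{r'}$ be the roots of $\chi$, and let $i\ge1$. Newton interpolation gives
$$s^i\equiv\sum_{l=0}^{r'-1}a_l\,(s-\lambda_1)\cdots(s-\lambda_l)\pmod\chi .$$
Here $a_l$ is the sum of all monomials of degree $i-l$ in $\lambda_1,\dots,\lambda_{l+1}$, and $a_l=0$ if $l>i$. Hence $|a_l|\le\binom il\rho^{i-l}$. The coefficients of $(s-\lambda_1)\cdots(s-\lambda_l)$ have absolute sum at most $(2\rho)^l$.

Substitute the shift operator for $s$, apply the identity to $f$, and use $\sum_{l<r}(2i)^l\le(2i)^r$. The reversed sequence has roots $1/\lambda_l\in\mathbb A_\rho$ and obeys the same bound. Therefore
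\begin{equation}\label{grow}
|f_i|\le\rho^{|i|}(2|i|)^r\max_{|l|<r}|f_l|\le\e\,\rho^{|i|}(2|i|)^r\Vert\gamma f\Vert\qquad(i\ne0),
\end{equation}
where $\gamma f:=(\gamma_if_i)_{|i|\le q}$. The last step uses $r\le\sigma\le q$.

\emph{Step 2: the edges carry little mass.}
Let $E$ be the coordinate projector onto the $2\sigma$ indices with $q-\sigma<|i|\le q$. For such an index, (\ref{par}) gives
$$x:=|i|/\sigma\ge2\sigma\log\rho+x_0,\qquad x_0:=3\sqrt{r\log\sigma}.$$
Thus $\rho^{|i|}\le\e^{x^2/2}$, and (\ref{grow}) yields
$$|\gamma_if_i|\le\e\cdot\e^{-x^2/2}(2\sigma x)^r\Vert\gamma f\Vert .$$
The right side decreases for $x\ge\sqrt r$. Also $2x_0\le\sigma$, because $\sigma\ge10^5r^2$. Evaluating at $x_0$ gives $|\gamma_if_i|\le\e\,\sigma^{-5/2}\Vert\gamma f\Vert$. Consequently,
\begin{equation}\label{edge}
\Vert WE\Vert=\Vert EW\Vert\le\sqrt{2\sigma}\,\e\,\sigma^{-5/2}\le1/\sigma .
\end{equation}

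\emph{Step 3: one antidiagonal at a time.}
Write $\M(h)=\sum_th_tM_t$ and $g_t:=\exp(-t^2/(2\sigma^2))$. For $i+i'=t$,
$$\gamma_i\gamma_{i'}=g_t\exp\big(-(i-i')^2/(2\sigma^2)\big).$$
Hence $\Vert M_t\Vert\le g_t$, and each term in the sum defining $\omega_t$ is at least $g_t/\sqrt\e$.

If $|t|\le2q-\sigma$, every difference $i-i'\in[-\sigma,\sigma]$ with the parity of $t$ occurs. The sum then has at least $\sigma$ terms, so $\Vert WM_t\Vert_*\le rg_t\le\theta\omega_t$.

If $|t|>2q-\sigma$, the sum still contains a term with $|i-i'|\le1$. Every nonzero row of $M_t$ has $|i|\ge|t|-q>q-\sigma$, so $M_t=EM_t$. By (\ref{edge}), $\Vert WM_t\Vert_*\le rg_t/\sigma\le\theta\omega_t$.

In both cases $\omega_t>0$, and the triangle inequality proves (b).
\end{proof}

\begin{lemma}\label{dec}
If $y$ is $(r,\rho)$-admissible, then every family $h$ satisfies
$$\N(y+h)\ge\N(y)+\N(h)-3\theta|h|_\omega .$$
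\end{lemma}

\begin{proof}
The map $z\mapsto\M(\mathcal Tz)$ is linear and can be absorbed into $\Gamma$. Thus $\N(y)=\N(f)$ and $\N(y+h)=\N(f+h)$. Let $\Gamma$ attain the minimum for $f+h$, and put $W':=I-W$. The pinching inequality $\Vert X\Vert_*\ge\Vert WXW\Vert_*+\Vert W'XW'\Vert_*$ and Lemma \ref{gauss}(a) give
\begin{align*}
\N(f+h)\ge{}&\sum_j\Vert\M(f^j)+W\M(h^j)W-W\Gamma(z^j)W\Vert_*\\
&+\sum_j\Vert W'\M(h^j)W'-W'\Gamma(z^j)W'\Vert_* .
\end{align*}
Both $W\Gamma(\cdot)W$ and $W'\Gamma(\cdot)W'$ are allowed in (\ref{N}), because no Hankel structure is imposed on $\Gamma$. By Lemma \ref{gauss}(b), the first sum is at least $\N(f)-\theta|h|_\omega$. Next,
$$\M(h^j)-W'\M(h^j)W'=W\M(h^j)+W'\M(h^j)W$$
has nuclear norm at most $2\theta|h^j|_\omega$, by the same lemma and symmetry. So the second sum is at least $\N(h)-2\theta|h|_\omega$.
\end{proof}

\subsection{A Uniform Majority Inequality}

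The next lemma shows that intact samples outweigh corrupted ones for every perturbation with small seminorm.

\begin{lemma}\label{vote}
With probability at least $1-\eta$, every family $h$ satisfies
\begin{equation}\label{maj}
\sum_{t,j}\nu_t^j\omega_t|h_t^j|\ge\tfrac34\delta|h|_\omega-\mu_0\N(h).
\end{equation}
\end{lemma}

\begin{proof}
Put $a_1:=\mu_0/b$ and $a_2:=\delta/(4b)$. Define the bounded set $\mathcal S:=\{h:a_1\N(h)+a_2|h|_\omega\le1\}$ and
$$Z:=\sup_{h\in\mathcal S}\Big|\sum_{t,j}(\nu^j_t-\delta)\omega_t|h^j_t|\Big| .$$
By homogeneity, $Z\le b$ implies (\ref{maj}). Let $Z_c$ be the same supremum with the sum restricted to class $c$. Since $Z\le\sum_cZ_c$, convexity gives $\E\,\e^{2\Lambda Z/b}\le\max_c\E\,\e^{2\Lambda Z_c}$.

\emph{Step 1: removing the absolute values.}
Fix $c$. Let $\zeta^j_t:=\varepsilon^j_t|\nu^j_t|$ on class $c$, and $\zeta^j_t:=0$ elsewhere. These variables are independent and symmetric, and each is nonzero with probability at most $\kappa$. Apply Lemma \ref{tools}(a). Then condition on the marks and apply Lemma \ref{tools}(b) to the coordinates $|\nu^j_t|\omega_th^j_t$ and the functions $s\mapsto\nu^j_t|s|$. This gives
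\begin{equation}\label{sym}
\E\,\e^{2\Lambda Z_c}\le\E\exp\Big(8\Lambda\sup_{h\in\mathcal S}\Big|\sum_{t,j}\zeta^j_t\omega_th^j_t\Big|\Big).
\end{equation}

\emph{Step 2: duality.}
View $\zeta$ as an $L\times J$ matrix, and write $\zeta=\zeta\Pi+\bar\zeta$ with $\bar\zeta:=\zeta(I-\Pi)$. Then $\sum_j\bar\zeta^j_tz^j=0$ for every $t$.

Let $S_t$ be the symmetric $0$--$1$ matrix with ones at the positions $i+i'=t$, $|i-i'|\le\sigma$. Then $\langle S_t,\M(h^j)\rangle=\omega_th^j_t$. Put $X_j:=\sum_t\bar\zeta^j_tS_t$. Every linear $\Gamma$ satisfies $\sum_j\langle X_j,\Gamma(z^j)\rangle=0$, so
$$\sum_{t,j}\bar\zeta^j_t\omega_th^j_t=\sum_j\langle X_j,\M(h^j)-\Gamma(z^j)\rangle .$$
The modulus of this sum is therefore at most $\N(h)\max_j\Vert X_j\Vert$. It follows that the supremum in (\ref{sym}) is at most
\begin{equation}\label{max}
\max\Big\{\max_j\frac{\Vert X_j\Vert}{a_1},\ \max_{t,j}\frac{|(\zeta\Pi)_{tj}|}{a_2}\Big\}.
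\end{equation}

\emph{Step 3: exponential moments.}
Let $G_i$ be fixed symmetric $N\times N$ matrices with $\Vert\sum_iG_i^2\Vert\le v$, and let $\tau>0$ satisfy $\tau\max_i\Vert G_i\Vert\le1$. Since $\cosh s-1\le s^2$ for $|s|\le1$, we have $\log\E\,\e^{\tau\zeta_iG_i}\preceq\kappa\tau^2G_i^2$. Lemma \ref{tools}(c), applied to both signs, yields
\begin{equation}\label{mgf}
\E\exp\Big(\tau\Big\Vert\sum_i\zeta_iG_i\Big\Vert\Big)\le2N\e^{\kappa\tau^2v}.
\end{equation}

For $X_j$, the coefficients are $(I-\Pi)_{j'j}S_t$, and they have norm at most $1$. Each $S_t^2$ is a diagonal $0$--$1$ matrix, and each row is used by at most $2\sigma+1$ values of $t$. Also $\sum_{j'}(I-\Pi)_{j'j}^2\le1$. We may therefore take $v=3\sigma$. The choice
$$\tau=\frac{8\Lambda}{a_1}=\frac47\sqrt{\frac{\Lambda}{\kappa\sigma}}\le1$$
gives $\kappa\tau^2v=48\Lambda/49\le\Lambda$.

For $(\zeta\Pi)_{tj}$, the coefficients are the scalars $\Pi_{j'j}$. Lemma \ref{scale} gives $|\Pi_{j'j}|\le2/k$ and $\sum_{j'}\Pi_{j'j}^2=\Pi_{jj}\le2/k$. Take $v=2/k$ and $\tau=8\Lambda/a_2=32b\Lambda/\delta$. By (\ref{par}),
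$$\frac{2\tau}{k}\le\frac{\delta}{32b\kappa}\le1,\qquad\kappa\tau^2v=\frac{2048D\Lambda^2}{k}\le\Lambda .$$

Bound the exponential of the maximum (\ref{max}) by a sum and use (\ref{mgf}). This gives
$$\E\,\e^{2\Lambda Z/b}\le\big(2J(2q+1)+2JL\big)\e^\Lambda\le4JL\,\e^\Lambda .$$
By Markov's inequality, $\mathbb P(Z>b)\le4JL\,\e^{-\Lambda}\le\eta$.
\end{proof}

\subsection{Exact Recovery}

The decoder is the convex program
\begin{equation}\label{sdp}
\min_{\hat y,\,\Gamma}\ \ \mu\sum_{j=1}^J\Vert\M(\hat y^j)-\Gamma(z^j)\Vert_*+\sum_{(t,j)\text{ received}}\omega_t|\hat y^j_t-\tilde y^j_t| .
\end{equation}
It can be written as a semidefinite program of size polynomial in $J$, $L$ and $\dim z^j$. The objective is a norm of an affine function of the variables, so the minimum is attained.

\begin{theorem}[Fundamental Lemma for Faulty Data]\label{main}
Let Assumption \ref{a2}, (\ref{par}) and (\ref{mu}) hold. Let the $z^j$ be $k$-fold spanning, with the segments rescaled by Lemma \ref{scale}. There is an event of probability at least $1-\eta$, determined by the marks and the $z^j$, on which the following holds. For every $(r,\rho)$-admissible $y$, every $d$ and all false values, every minimizer of (\ref{sdp}) satisfies
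\begin{equation}\label{err}
|\hat y-y|_\omega\le\frac{4}{\alpha-\beta}\,|d|_\omega .
\end{equation}
In particular, $\hat y=y$ when $d=0$.
\end{theorem}

\begin{proof}
Take the event of Lemma \ref{vote}, and put $h:=\hat y-y$. At an intact sample, the absolute residual changes by $|h^j_t-d^j_t|-|d^j_t|\ge|h^j_t|-2|d^j_t|$. At a corrupted sample, it changes by at least $-|h^j_t|$, whatever the false value. Optimality of $\hat y$ and Lemmas \ref{dec} and \ref{vote} give
\begin{align*}
0&\ge\mu\big(\N(y+h)-\N(y)\big)+\sum_{t,j}\nu^j_t\omega_t|h^j_t|-2|d|_\omega\\
&\ge(\mu-\mu_0)\N(h)+\big(\tfrac34\delta-3\theta\mu\big)|h|_\omega-2|d|_\omega .
\end{align*}
By (\ref{mu}), $\mu\ge\mu_0$ and $3\theta\mu\le3\sqrt\e\,\delta/20\le\delta/4$. Hence $\frac\delta2|h|_\omega\le2|d|_\omega$. The last assertion follows because all $\omega_t$ are positive.
\end{proof}

\begin{remark}
If (\ref{sdp}) is solved only to within $\epsilon$ of its optimal value, the same proof adds $2\epsilon/\delta$ to the right side of (\ref{err}). With $J=1$ and $z^1=0$, the theorem recovers every real exponential polynomial of order at most $r$ with modes in $\mathbb A_\rho$. Its frequencies may be arbitrarily close.
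\end{remark}

\section{Off-Policy Value Iteration from Faulty Data}\label{s4}

\subsection{The Algorithm and Its Optimality}

Two kinds of experiment are covered.
\begin{itemize}
\item[(I)] \emph{Known inputs.} The inputs are known exactly, $r=n$, and the vectors $z^j=u^j_{[-2q-n,2q]}$ are $k$-fold spanning.
\item[(II)] \emph{Generated inputs.} The pair $(u,y)$ is the output of an autonomous linear system of order at most $r$ whose nonzero eigenvalues lie in $\mathbb A_\rho$. Here $z^j=0$, one segment is allowed, and the input channels may also be subject to Assumption \ref{a2}.
\end{itemize}
Case (II) includes probing by sinusoids with $n_f$ distinct frequencies, for which $r=n+2n_f$. It also includes such probing under a linear feedback loop that the recording faults do not affect. In both cases, every faulty channel is $(r,\rho)$-admissible by the argument after Definition \ref{adm}.

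Fix an interval $\I_0\subseteq\I$ on which the inputs are collectively PE of order $2n+1$. Algorithm \ref{alg} decodes the record and then applies the projection and value iteration of \cite{Xie}.

\begin{algorithm}[h]
\caption{Output Feedback Value Iteration from Faulty Data}\label{alg}
\begin{algorithmic}
\State \textbf{Decoding:} Rescale the segments by Lemma \ref{scale}, and solve (\ref{sdp}) for each faulty channel.
\State \textbf{Data Matrices:} For all decoded windows $[t-n,t]\subseteq\I_0$, collect $\xi^j_t$, $\xi^j_{t+1}$, $u^j_t$, $y^j_t$ as the columns of $\Xi_0$, $\Xi_1$, $U_0$, $Y_0$.
\State \textbf{Projection:} Let the rows of $G$ be an orthonormal basis of $\mathrm{im}\,\Xi_0$. Set $V_0=G\Xi_0$, $V_1=G\Xi_1$, $\Psi_0=[V_0^\top,U_0^\top]^\top$ and $P^0=0$.
\For{$i=0,1,2,\dots$}
\State $\Theta^i=(\Psi_0^\dagger)^\top(Y_0^\top QY_0+U_0^\top RU_0+V_1^\top P^iV_1)\Psi_0^\dagger$, partitioned according to $(v,u)$.
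\State $K^i=-(\Theta^i_{uu})^{-1}(\Theta^i_{vu})^\top$ and $P^{i+1}=\Theta^i_{vv}+\Theta^i_{vu}K^i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{control}
Let Assumptions \ref{a1} and \ref{a2} hold with $d=0$, in case \textup{(I)} or \textup{(II)}. Let the inputs be collectively PE of order $2n+1$ on $\I_0$. Let (\ref{par}) and (\ref{mu}) hold with $\eta/(m+p)$ in place of $\eta$. Then, with probability at least $1-\eta$ and for all false values, the gains $K^i$ converge to a matrix $K^*$ such that
$$K^*G\xi_t=K_x^*x_t$$
along every trajectory of (\ref{sys}).
\end{theorem}

\begin{proof}
Condition on the inputs. By Theorem \ref{main} and a union bound over the channels, all decoded data are exact with probability at least $1-\eta$.

Let $\mathcal V$ be the space of input-output trajectories of length $n$. It is a linear image of the pairs $(x_{t-n},u_{[t-n,t-1]})$. By Lemma \ref{willems} with $N=n+1$, the columns $(\xi^j_t,u^j_t)$ span $\mathcal V\times\R^m$. Thus $\mathrm{im}\,\Xi_0=\mathcal V$, and $\Psi_0$ has full row rank.

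By observability, $x_t$ is a linear function of $\xi_t\in\mathcal V$. So $x_t=FG\xi_t$ for a fixed matrix $F$. Hence $Y_0=CFV_0$ and $FV_1=[AF,B]\Psi_0$. Put $\bar F:=\mathrm{diag}(F,I_m)$. If $P^i=F^\top P_x^iF$, then
$$\Theta^i=\bar F^\top\big(\mathrm{diag}(C^\top QC,R)+[A,B]^\top P^i_x[A,B]\big)\bar F .$$
By induction, $P^i=F^\top P^i_xF$ and $K^i=K^i_xF$, where $(P^i_x,K^i_x)$ is the Riccati recursion of (\ref{sys}) started at zero. Therefore $K^i\to K_x^*F$.
\end{proof}

\subsection{How Much Data Is Needed?}

For the designs below, $JL$ is polynomial in $\Lambda$. So (\ref{par}) can be met with $\Lambda$ logarithmic in $r$, $m$, $p$, $D$, $1/\eta$ and $1+\log\rho$. Leaving room for a PE input, a sufficient segment length is
$$L=\tilde O\big(mn+r^{5/2}D+r^4D^2\log\rho\big).$$
The number of segments depends on the design:
\begin{itemize}
\item sinusoidal probing needs $J=1$, with $r=O(mn)$;
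\item any PE input repeated periodically needs $J=k=\tilde O(D)$, with $r=n$;
\item generic inputs, such as Gaussian white noise, need $J=km(L+n)$, with $r=n$.
\end{itemize}
All three totals are polynomial. Methods based on complete submatrices cannot achieve this, even without outliers.

\begin{lemma}\label{sub}
Let each of $T$ scalar samples be received independently with probability $\alpha<1$, and put $s:=\lfloor n^{1/3}\rfloor$. The probability that a Hankel or mosaic Hankel matrix of these samples has a fully received $n\times n$ submatrix is at most $(T^2\alpha^s)^s$.
\end{lemma}

\begin{proof}
Lay the segments end to end. Such a submatrix gives sets $\mathcal A,\mathcal B\subseteq\{0,\dots,T-1\}$ of size $n$ with all of $\mathcal A+\mathcal B$ received. Take any $\mathcal A'\subseteq\mathcal A$ of size $s$. Choose $s$ elements of $\mathcal B$ greedily, and after each choice $b'$ discard the at most $s^2$ elements of $b'+\mathcal A'-\mathcal A'$. This is possible because $s^3\le n$. The resulting set $\mathcal B'$ has $|\mathcal A'+\mathcal B'|=s^2$. There are at most $T^{2s}$ such pairs $(\mathcal A',\mathcal B')$, and each has a fully received sumset with probability at most $\alpha^{s^2}$.
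\end{proof}

For fixed $\alpha$, such a submatrix therefore requires $T=\exp(\Omega(n^{1/3}))$. A complete window of length $n+1$ requires $T=\exp(\Omega(n))$, since one exists with probability at most $T\alpha^{n+1}$.

\section{Robustness Analysis and Further Discussions}\label{s5}

\subsection{Robustness Analysis}

The term $d$ may contain measurement noise, the output response to process noise, or unmodelled dynamics. By (\ref{err}), the decoder replaces faults of unlimited size by an error proportional to $d$. The factor $4/(\alpha-\beta)$ involves neither the plant nor its order. The weights $\omega_t$ are comparable on $[-\sigma,\sigma]$, so this interval is the natural choice of $\I_0$ under noise.

\begin{theorem}\label{robust}
In the setting of Theorem \ref{control}, let the order be exactly $n$ and allow $|d^j_t|\le\epsilon$. Take the rows of $G$ to be the leading $mn+n$ left singular vectors of $\Xi_0$. There are $\epsilon_0,c>0$ such that, on the same event and for $\epsilon\le\epsilon_0$, the following assertions hold.
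\begin{itemize}
\item[\textup{(a)}] The gains $K^i$ converge to a matrix $\hat K$, and $u_t=\hat KG\xi_t$ stabilizes (\ref{sys}).
\item[\textup{(b)}] From any history $\xi_0\in\mathcal V$, the cost of this controller exceeds $x_0^\top P_x^*x_0$ by at most $c\,\epsilon^2\Vert\xi_0\Vert^2$.
\end{itemize}
The constants depend on the plant, the cost, the fault-free data and the design parameters. They do not depend on the marks or the false values.
\end{theorem}

\begin{proof}
By (\ref{err}), every decoded entry has error $O(\epsilon)$. The exact $\Xi_0$ has rank $mn+n$, so its leading singular subspace varies smoothly with the data. The product $K^iG$ does not depend on the orthonormal basis chosen. We may therefore assume that $G=G_0+O(\epsilon)$, where $G_0$ comes from the exact data.

Put $[\hat A,\hat B]:=V_1\Psi_0^\dagger$ and $[\hat C_1,\hat C_2]:=Y_0\Psi_0^\dagger$. These matrices are within $O(\epsilon)$ of their exact values $[A_v,B_v]$ and $[CF,0]$. Algorithm \ref{alg} is the Riccati recursion for $(\hat A,\hat B)$ with stage cost
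$$\Vert Q^{1/2}(\hat C_1v+\hat C_2u)\Vert^2+u^\top Ru .$$

Under the optimal feedback, $x_t$, $u_t$ and $y_t$ tend to zero, and so does the history. Thus $A_v+B_vK^*$ is Schur stable. If $u_t=0$ and $Q^{1/2}y_t=0$ for all $t\ge0$, then $x_0=0$ and the history vanishes after $n$ steps. Thus $(A_v,Q^{1/2}CF)$ is detectable.

Stabilizability and detectability persist under small perturbations. The recursion therefore converges to the stabilizing solution of the perturbed Riccati equation \cite{LR}. At the exact data, the linearization of that equation is the Lyapunov operator of a Schur stable matrix, which is invertible. The implicit function theorem gives $\hat K=K^*+O(\epsilon)$.

On the true plant, $v_t=G_0\xi_t$ evolves under the gain $K':=\hat KGG_0^\top=K^*+O(\epsilon)$. This gain is stabilizing for small $\epsilon$. Completing squares shows that the excess cost is
$$\sum_{t\ge0}v_t^\top(K'-K^*)^\top(R+B^\top P_x^*B)(K'-K^*)v_t=O(\epsilon^2)\Vert\xi_0\Vert^2 .\qedhere$$
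\end{proof}

\subsection{Further Discussions}

(i) The decoder uses no estimate of the poles. The number $\rho$ only determines how long the segments must be. If $A=\exp(T_sA_c)$ comes from sampling, one may take $\log\rho=T_s\Vert A_c\Vert$.

(ii) The faults affect the training record. The learned controller is assumed to run on reliable measurements. Inputs that react to faulty measurements during the experiment are excluded by Assumption \ref{a2}.

(iii) The exponents and constants in (\ref{par}) are large, and they are not claimed to be optimal or practical. An unstable plant run in open loop also produces a record with exponentially large dynamic range. No numerical experiments are reported.

\section{Examples Showing Necessity}\label{s6}

In this section the marks are independent, $d=0$, and $m=p=Q=R=1$.

\begin{example}[The Majority Condition]\label{ex1}
Suppose that $\beta\ge\alpha$ and $\beta>0$. Consider the two plants $x_{t+1}=x_t\pm u_t$, $y_t=x_t$, driven by the same inputs from the same initial states. At a corrupted sample, the adversary reports the output of the other plant with probability $\alpha/\beta$, and reports $0$ otherwise. The received record then has the same law under both plants.

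The history $(u_{t-1},y_{t-1})=(0,1)$ gives $x_t=1$ for both, and their optimal inputs at this state are nonzero and opposite. So no gain is optimal for both. With any amount of data, every learner fails with probability at least $1/2$ on one of them.
\end{example}

\begin{example}[The Redundancy]\label{ex2}
Let $D\ge2$ and $\eta\le1/2$. Consider the plants $y_t=\sum_{i=1}^ng_iu_{t-i}$ with $g\in\{1,2\}^n$. They satisfy Assumption \ref{a1}, with $\rho=1$. Use $k$ segments, each starting at rest and driven by a unit impulse at $t=0$. These inputs are $k$-fold spanning, and they are PE of order $2n+1$ when $q\ge n$. At a corrupted time $i\in\{1,\dots,n\}$, the adversary reports $3-g_i$. Elsewhere it reports the true value.

Draw $g$ uniformly. Recovering the outputs then amounts to $n$ independent binary tests with $k$ samples each. The Bhattacharyya coefficient of one sample is
$$1-(\sqrt\alpha-\sqrt\beta)^2\ge1-1/D\ge\e^{-2/D}.$$
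For any two distributions $P$ and $P'$, Cauchy--Schwarz gives $\sum\min(P,P')\ge\frac12\big(\sum\sqrt{PP'}\big)^2$. Each test therefore errs with probability at least $\frac14\e^{-4k/D}$, and all succeed with probability at most $\exp(-\frac n4\e^{-4k/D})$. Since $-\log(1-\eta)\le2\eta$, success with probability $1-\eta$ forces
$$k\ge\frac D4\log\frac{n}{8\eta},$$
however long the segments are. For these plants, Theorem \ref{main} succeeds with $k=O(D\log(nD/\eta))$. The two bounds agree up to a constant factor when $n/\eta\ge\max\{D,64\}$.
\end{example}

\begin{example}[Random Locations]
In Example \ref{ex2}, an adversary who chooses the locations can delete the sample $t=1$ of every segment. This is a fraction $1/L$ of the record, and it hides $g_1$ completely. Under the rank conditions of this paper alone, some restriction on the fault locations is therefore unavoidable.
\end{example}

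\section{Conclusion}\label{s7}

Rank conditions on the input suffice to learn the exact optimal output feedback controller from polynomially many samples with randomly located losses and outliers, provided that noise-free intact samples are more likely than corrupted ones. Gaussian weighting removes the need for assumptions on the spacing of the poles, and rescaling the segments removes the need for quantitative excitation. It remains open whether an efficient decoder can work with a nearly linear number of samples, without the factor $\log\rho$, or with adversarial fault locations under suitably designed inputs.

\begin{thebibliography}{99}\small
\bibitem{Xie} J. Xie, Y.-H. Ni, Y. Yang, and B. Xu, ``An efficient data-driven framework for linear quadratic output feedback control,'' arXiv:2508.20748, 2025.
\bibitem{Lewis} F. L. Lewis and K. G. Vamvoudakis, ``Reinforcement learning for partially observable dynamic processes: Adaptive dynamic programming using measured output data,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, 2011.
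\bibitem{Rizvi} S. A. A. Rizvi and Z. Lin, ``Output feedback Q-learning control for the discrete-time linear quadratic regulator problem,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2019.
\bibitem{Willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, 2005.
\bibitem{vanWaarde} H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, ``Willems' fundamental lemma for state-space systems and its extension to multiple datasets,'' \emph{IEEE Control Syst. Lett.}, 2020.
\bibitem{Markovsky} I. Markovsky, ``Exact system identification with missing data,'' \emph{Proc. IEEE CDC}, 2013.
\bibitem{Alsalti} M. Alsalti, I. Markovsky, V. G. Lopez, and M. A. M\"uller, ``Data-based system representations from irregularly measured data,'' \emph{IEEE Trans. Autom. Control}, 2025.
\bibitem{Comer} M. T. Comer, E. L. Kaltofen, and C. Pernet, ``Sparse polynomial interpolation and Berlekamp/Massey algorithms that correct outlier errors in input values,'' \emph{Proc. ISSAC}, 2012.
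\bibitem{Liu} Z. Liu, A. Hansson, and L. Vandenberghe, ``Nuclear norm system identification with missing inputs and outputs,'' \emph{Syst. Control Lett.}, 2013.
\bibitem{Sadigh} D. Sadigh, H. Ohlsson, S. S. Sastry, and S. A. Seshia, ``Robust subspace system identification via weighted nuclear norm optimization,'' \emph{Proc. IFAC World Congress}, 2014.
\bibitem{ChenChi} Y. Chen and Y. Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{Candes} E. J. Cand\`es, X. Li, Y. Ma, and J. Wright, ``Robust principal component analysis?'' \emph{J. ACM}, 2011.
\bibitem{FG} C. Fernandez-Granda, G. Tang, X. Wang, and L. Zheng, ``Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers,'' \emph{Inf. Inference}, 2018.
\bibitem{Cai} J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, ``Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction,'' \emph{Appl. Comput. Harmon. Anal.}, 2016.
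\bibitem{Yi} J. Yi et al., ``Separation-free super-resolution from compressed measurements is possible: An orthonormal atomic norm minimization approach,'' \emph{Inf. Inference}, 2023.
\bibitem{Ostrovskii} D. M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383.
\bibitem{Gillard} J. Gillard and K. Usevich, ``Structured low-rank matrix completion for forecasting in time series analysis,'' \emph{Int. J. Forecast.}, 2018.
\bibitem{CKMY} S. Chen, F. Koehler, A. Moitra, and M. Yau, ``Kalman filtering with adversarial corruptions,'' \emph{Proc. STOC}, 2022.
\bibitem{Kim1} J. Kim and J. Lavaei, ``Bridging batch and streaming estimations to system identification under adversarial attacks,'' arXiv:2509.15794, 2025.
\bibitem{Kim2} J. Kim and J. Lavaei, ``Defense filters for robust learning of partially observed dynamical systems,'' arXiv:2610.21935, 2026.
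\bibitem{Tyagi} A. K. Ruwanpathirana and H. Tyagi, ``RobustLDS: Learning linear dynamical systems under adversarial corruptions,'' arXiv:2610.11906, 2026.
\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{Barthe} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, 1998.
\bibitem{Forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, ``Uniform sampling for matrix approximation,'' \emph{Proc. ITCS}, 2015.
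\end{thebibliography}

\end{document}
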